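# Estimation of Analytic Densities and Their Laplacians with Spherical Data: the Sharp log\* Loss of Geodesic Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study kernel estimators of a density $f$ and of its iterated Laplacian $\Delta^{r/2}f$ at a point of the sphere $S_d$, $d\ge2$. The kernels are fixed bounded functions with a finite $r$th absolute moment. They are evaluated at the geodesic distance multiplied by a nonrandom smoothing parameter which tends to infinity. For analytic densities the minimax mean squared error is of order $n^{-1}(\log n)^{d+2r}$. We prove that no such kernel estimator attains this order. The order $n^{-1}(\log n)^{d+2r}(\log^*n)^{\beta}$ can be attained if and only if $\beta\ge d/2+r$, where $\log^*n$ is the number of logarithms needed to bring $n$ down to one. This follows from an exact series test. A second series test determines up to which degree a kernel estimator can be exactly unbiased for polynomial densities.

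**AMS subject classifications.** Primary: 62G07. Secondary: 62H11, 41A17.

**Key words and phrases.** analytic density, kernel estimator, Laplace operator, rate of convergence, spherical data, superkernel.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent directions, that is, points of the unit sphere $S_d\subset\mathbf R^{d+1}$, $d\ge2$. Suppose they have a density $f$ with respect to the surface measure $\mu$. The geodesic kernel estimator (Beran, 1979) is

$$\hat f_n(x)=\frac{c(\kappa)}{n}\sum_{l=1}^nL(\kappa\arccos(x'X_l)),\tag{1}$$

where $c(\kappa)$ is the normalizing constant. Klemelä (n.d.) developed a higher order theory for (1), and for linear combinations of such estimators which estimate derivatives. Under smoothness of order $s$ he obtains the mean squared error $n^{-2(s-r)/(2s+d)}$ for a derivative of even order $r$.

His kernels satisfy the usual moment conditions and, in addition, a condition on *truncated* moments. Truncation enters because distances end at the antipode, so that (1) sees only the part of $L$ on $[0,\pi\kappa]$. For finite $s$ this is harmless. We ask what it costs when $f$ is analytic. Two requirements then conflict. An exponentially small tail would make the truncation negligible, but a kernel with such a tail cannot have all its higher moments equal to zero.

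It turns out that the cost is unbounded, and that it grows more slowly than any fixed iterate of the logarithm. We consider fixed bounded kernels with a finite $r$th absolute moment, and nonrandom $\kappa\to\infty$. For a nondecreasing sequence $2\le\psi(m)\le m+2$, the mean squared error for $\Delta^{r/2}f(x_0)$ can be made of order $n^{-1}[\psi(\log^*n)\log n]^{d+2r}$ over an analytic class if and only if

$$\sum_m[\psi(m)\log\psi(m)]^{-2}<\infty .$$

The minimax order corresponds to constant $\psi$ and is therefore out of reach.

With Euclidean data no such loss occurs. Fixed kernels whose Fourier transform is flat near the origin attain the optimal orders for very smooth densities; see Ibragimov and Khasminskii (1982), Devroye (1992), Golubev and Levit (1996), and Politis and Romano (1999). For directional data, the bias of kernel estimators has been expanded or reduced to a finite order by Hall, Watson, and Cabrera (1987), Klemelä (n.d.), and Tsuruta and Sagae (2017). Orthogonal series (Hendriks, 1990), spectral kernels (Georgiadis and Percival, 2025), and wrapped flat-top kernels on the circle (Tsuruta, 2026) avoid the truncation, but they are not of the form (1). For (1) itself we know of no published rate beyond the polynomial ones, and of no lower bound valid for all kernels.

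The proofs rest on a property of the geodesic distance. After truncation at the antipode, the relevant test functions have Fourier transforms of the form $R(\xi)\sin(\pi\kappa\xi)$ with $R$ rational. When $\kappa$ is doubled, the sine keeps all its zeros. This allows a whole block of scales, of exponential length, to be handled at the price of a single one. Our Lemma 6.1 is a weighted form of an argument of Ehlich and Zeller (1964) on polynomials bounded on a grid; see also Rakhmanov (2007). The sums of squares in our tests resemble the condition for short intervals of Beurling and Malliavin (1967), although their theorems are not used.

Section 2 defines the estimators and reduces their bias to integrals on the line. Section 3 studies the bias for polynomial densities. Section 4 gives the mean squared error for analytic densities. Section 5 compares the result with the minimax rate. The two main lemmas are proved in the Appendix.

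## 2 Preliminaries

Fix $d\ge2$, an even integer $r=2q\ge0$, and $x_0\in S_d$. Put $\omega_d=\mu(S_d)$ and $\alpha_s(L)=\int_0^\infty t^{s+d-1}L(t)dt$. Let $\mathbf P_N$ be the space of polynomials of degree at most $N$, restricted to $S_d$. The letter $C$ denotes constants which may change from line to line.

Let $\tau_0=1$ and $\tau_{m+1}=e^{\tau_m}$, and put $\log^*x=m$ for $\tau_{m-1}<x\le\tau_m$. A *gauge* is a nondecreasing sequence with $2\le\psi(m)\le m+2$, $m\ge0$. Both of our series converge for $\psi(m)=m+2$, so larger sequences are of no interest. For a sequence $(\epsilon_m)$ we write $\epsilon(\kappa)=\epsilon_{\log^*\kappa}$.

**Definition 2.1** *A kernel estimator of $\Delta^qf(x_0)$ is*

$$\hat h_n(\kappa)=\frac{c(\kappa)\kappa^r}{n}\sum_{l=1}^nM_\kappa(\kappa\arccos(x_0'X_l)),\qquad M_\kappa=\sum_{i=0}^q\kappa^{2i-r}L_i .\tag{2}$$

*Here $L_0,\dots,L_q$ are bounded measurable functions which do not depend on $n$ or $\kappa$, $\alpha_r(|L_i|)<\infty$, $L_q$ is not almost everywhere zero, and $\kappa^{-d}c(\kappa)$ has a finite nonzero limit as $\kappa\to\infty$.*

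For $r=0$ this includes (1) whenever $L$ is bounded, $\alpha_0(|L|)<\infty$ and $\alpha_0(L)\ne0$. For $c(\kappa)=\kappa^d$ it is the second estimator of Klemelä (n.d.), with the coefficients absorbed into the $L_i$. The bias is the linear functional

$$b_\kappa(f)=c(\kappa)\kappa^r\int_{S_d}M_\kappa(\kappa\arccos(x_0'y))f(y)d\mu(y)-\Delta^qf(x_0).$$

Since $M_\kappa\to L_q$ in $L_2(t^{d-1}dt)$, polar coordinates give, for large $\kappa$,

$$\operatorname{Var}_f\hat h_n(\kappa)\le C\|f\|_\infty\frac{\kappa^{d+2r}}n,\qquad \operatorname{Var}_{f_0}\hat h_n(\kappa)\ge\frac{\kappa^{d+2r}}{Cn},\tag{3}$$

where $f_0$ is the uniform density.

Let $\bar f(\theta)$ be the mean of $f(x_0\cos\theta+v\sin\theta)$ over unit vectors $v\perp x_0$, and put $U_f(\theta)=\bar f(\theta)\sin^{d-1}\theta$. If $f\in\mathbf P_N$, then $U_f$ is a trigonometric polynomial of degree at most $N+d-1$. Extend every kernel to the line by $L(-t)=(-1)^{d-1}L(t)$. Then

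$$\int_{S_d}L(\kappa\arccos(x_0'y))f(y)d\mu(y)=\frac{\omega_{d-1}}{2\kappa}\int_{-\pi\kappa}^{\pi\kappa}L(t)U_f(t/\kappa)dt.\tag{4}$$

The Laplacian acts on $\bar f$ as $\partial_\theta^2+(d-1)\cot\theta\,\partial_\theta$. The derivatives $\bar f^{(2i)}(0)$ and $U_f^{(d-1+2i)}(0)$ are related by an invertible triangular system. Hence there are constants $A_i$, with $A_q\neq0$, such that

$$\Delta^qf(x_0)=\sum_{i=0}^qA_iU_f^{(d-1+2i)}(0).\tag{5}$$

We write $\hat\phi(\xi)=\int\phi(t)e^{-\mathrm i\xi t}dt$. Let $\mathcal T(\kappa,N)$ be the span of $e^{\mathrm i\ell t/\kappa}$, $|\ell|\le N$. For $\Psi\in\mathcal T(\kappa,N)$, let $\Psi^\circ$ equal $\Psi$ on $[-\pi\kappa,\pi\kappa]$ and zero elsewhere. Then

$$\widehat{\Psi^\circ}(\xi)=R(\xi)\sin(\pi\kappa\xi),\tag{6}$$

where $e^{\mathrm i\ell t/\kappa}$ corresponds to $R(\xi)=2(-1)^\ell/(\xi-\ell/\kappa)$. Thus $R$ runs through all rational functions which vanish at infinity and whose poles are simple and lie among the points $\ell/\kappa$, $|\ell|\le N$. Expansion at infinity gives

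$$R(\xi)=2\mathrm i\sum_{l\ge0}\Psi^{(l)}(\pi\kappa)(\mathrm i\xi)^{-l-1},\qquad|\xi|>N/\kappa.\tag{7}$$

For $\gamma,Q>0$, let $\mathbf A=\mathbf A(\gamma,Q)$ be the class of densities $f$ such that for every $N\ge0$ some $p_N\in\mathbf P_N$ satisfies $\|f-p_N\|_\infty\le Qe^{-\gamma N}$. The union of these classes is the set of real analytic densities. The densities in $\mathbf A$ are uniformly bounded. Bernstein's inequality on great circles gives $\|\Delta p\|_\infty\le dN^2\|p\|_\infty$ for $p\in\mathbf P_N$. Telescoping then gives

$$\|\Delta^q(f-p_N)\|_\infty\le CN^re^{-\gamma N},\qquad N\ge1.\tag{8}$$

The following benchmark is standard.

**Lemma 2.2** *The minimax mean squared error for $\Delta^qf(x_0)$ over $\mathbf A$ is of order $n^{-1}(\log n)^{d+2r}$.*

**Proof.** Let $Z_N\in\mathbf P_N$ satisfy $\int Z_Np\,d\mu=\Delta^qp(x_0)$ for all $p\in\mathbf P_N$. Expansion in spherical harmonics gives $\|Z_N\|_2^2\asymp N^{d+2r}$. By (8), the estimator $n^{-1}\sum_lZ_N(X_l)$ with $N=\lceil\gamma^{-1}\log n\rceil$ has the stated risk.

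Conversely, take $N=\lfloor(4\gamma)^{-1}\log n\rfloor$. Let $z$ be $Z_N$ minus its mean, scaled so that $\|z\|_2=1$. Since $\|z\|_\infty\le CN^{d/2}$, the function $f_0+n^{-1/2}z$ belongs to $\mathbf A$ for large $n$. Its $\chi^2$ divergence from $f_0$ is $O(1/n)$, and the two estimands differ by the order $N^{d/2+r}n^{-1/2}$. Le Cam's two-point bound finishes the proof. □

## 3 The Bias for Polynomial Densities

The first lemma provides a single kernel which remains exact after truncation at every large dyadic value of $\kappa$.

**Lemma 3.1** *Let $\epsilon_m>0$ be nonincreasing with $\sum\epsilon_m^2<\infty$. Let $\nu\ge0$ and $\sigma\ge2$ be integers. There is a real measurable function $K_\nu$, with $K_\nu(-t)=(-1)^\nu K_\nu(t)$ and $|K_\nu(t)|\le C(1+|t|)^{-\sigma}$, which has the following property. For all large $\kappa=2^j$, the errors*

$$D_\ell=\int_{-\pi\kappa}^{\pi\kappa}K_\nu(t)e^{\mathrm i\ell t/\kappa}dt-(\mathrm i\ell/\kappa)^\nu$$

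*vanish for $|\ell|\le\epsilon(\kappa)\kappa$, and they satisfy $|D_\ell|\le C(3|\ell|/\kappa)^{\epsilon(\kappa)\kappa}$ for $|\ell|\le\kappa/4$.*

We prove Lemma 3.1 in the Appendix. Given $(\epsilon_m)$, choose $\sigma>d+r$ and define an estimator (2) by

$$c(\kappa)=\kappa^d,\qquad L_i=2\omega_{d-1}^{-1}A_iK_{d-1+2i}.\tag{9}$$

Let $\kappa=2^j$ be large and $p\in\mathbf P_N$. Expanding $U_p$ in its Fourier series and using (4) and (5), we get

$$b_\kappa(p)=0\quad\text{if } N+d-1\le\epsilon(\kappa)\kappa,\tag{10}$$

$$|b_\kappa(p)|\le C\kappa^{d+r}\|p\|_\infty\Big(\frac{3(N+d-1)}{\kappa}\Big)^{\epsilon(\kappa)\kappa}\quad\text{if }N+d-1\le\kappa/4.\tag{11}$$

When $r=0$, the identity $b_\kappa(1)=0$ shows that $\kappa^d$ is the normalizing constant. The estimator is then exactly (1).

The second lemma shows that square summability is necessary, even when a small bias is allowed and the smoothing parameters need not be dyadic.

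**Lemma 3.2** *Let $\epsilon_m\le1/4$ be nonincreasing, with $\epsilon_m\ge m^{-3}$ for large $m$. Consider any kernel estimator (2). Suppose that for every large $x$ there is $\kappa\in(x,x^3]$ such that, with $\epsilon=\epsilon(\kappa)$,*

$$|b_\kappa(p)|\le\epsilon^{\epsilon\kappa}\|p\|_\infty\quad\text{for all }p\in\mathbf P_{\lfloor\epsilon\kappa\rfloor}.\tag{12}$$

*Then $\sum\epsilon_m^2<\infty$.*

This is also proved in the Appendix. To find the values of $\kappa$ which it requires, we use a crude bound.

**Lemma 3.3** *Suppose that along some sequence $\kappa\to\infty$, $N\to\infty$, and $\sup\{|b_\kappa(p)|:p\in\mathbf P_N,\ \|p\|_\infty\le1\}\to0$. Then $\kappa\ge\sqrt N/C$ eventually.*

**Proof.** Put $\theta=\arccos(x_0'y)$ and $p(y)=\sin^r(\theta/2)\cos^{2N-r}(\theta/2)$, so that $p\in\mathbf P_N$. The number $\Delta^qp(x_0)$ is nonzero and does not depend on $N$. Moreover
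$$|b_\kappa(p)+\Delta^qp(x_0)|\le C\kappa^{d+r}\int p\,d\mu\le C(\kappa/\sqrt N)^{d+r}.\qquad□$$

**Theorem 3.4** *Let $\psi$ be a gauge. The following are equivalent.*

(i) *There are a kernel estimator (2) and numbers $\kappa_N\to\infty$ with $\kappa_N\le N\psi(\log^*N)$ such that, for all large $N$, $\hat h_n(\kappa_N)$ is unbiased for every density in $\mathbf P_N$.*

(ii) $\sum_m\psi(m)^{-2}<\infty$.

**Proof.** Assume (ii), and use (9) with $\epsilon_m=4/\psi(m-1)$. Given $N$, put $m=\log^*N$, and let $\kappa_N$ be the power of two in $(N\psi(m)/2,N\psi(m)]$. For large $N$ we have $\log^*\kappa_N\le m+1$. Hence $\epsilon(\kappa_N)\kappa_N\ge2N$, and (10) applies.

Assume (i). The densities in $\mathbf P_N$ span $\mathbf P_N$, so $b_{\kappa_N}$ vanishes on $\mathbf P_N$. By Lemma 3.3, $\sqrt N/C\le\kappa_N\le N^{1.1}$ for large $N$. Thus the $\kappa_N$ meet every interval $(x,x^3]$ with $x$ large, and $\log^*N\le\log^*\kappa_N+1$. With $\epsilon_m=1/(2\psi(m+1))$ we have $\epsilon(\kappa_N)\kappa_N\le N$. Lemma 3.2 gives (ii). □

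## 4 The Mean Squared Error for Analytic Densities

For a kernel estimator (2), put

$$\mathcal R_n(\kappa)=\sup_{f\in\mathbf A(\gamma,Q)}\mathrm E_f\big(\hat h_n(\kappa)-\Delta^qf(x_0)\big)^2,\qquad\rho_n(\psi)=\frac{[\psi(\log^*n)\log n]^{d+2r}}{n}.$$

The test differs from that of Theorem 3.4 by a logarithm. The reason is that, by (11), the bias remains exponentially small some way beyond the range where it vanishes.

**Theorem 4.1** *Let $\psi$ be a gauge, and let $\Sigma=\sum_m[\psi(m)\log\psi(m)]^{-2}$.*

(i) *If $\Sigma<\infty$, there is one kernel estimator (2) such that, for all $\gamma,Q>0$, $\mathcal R_n(\kappa_n)=O(\rho_n(\psi))$ for suitable powers of two $\kappa_n\to\infty$.*

(ii) *If $\Sigma=\infty$, then for all $\gamma,Q>0$, every kernel estimator (2), and every nonrandom sequence $\kappa_n\to\infty$,*
$$\limsup_{n\to\infty}\mathcal R_n(\kappa_n)/\rho_n(\psi)=\infty .$$

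**Proof.** (i) Use (9) with $\epsilon_m=1/(\psi(m)\log\psi(m))$. Write $\psi=\psi(\log^*n)$, $N=\lceil\gamma^{-1}\log n\rceil$ and $\Gamma=\max(8,\gamma)$. Let $\kappa$ be the power of two in $[\Gamma\psi N,2\Gamma\psi N)$.

For large $n$ we have $\kappa\le n$, and so $\epsilon(\kappa)\kappa\ge\Gamma N/\log\psi$. Also $N+d-1\le2N\le\kappa/4$ and $6N/\kappa\le1/\psi$. Hence (11) gives

$$|b_\kappa(p_N)|\le C\kappa^{d+r}e^{-\Gamma N}\le C\kappa^{d+r}/n .$$

By (8), $|b_\kappa(f-p_N)|\le C\kappa^re^{-\gamma N}\le C\kappa^r/n$. The squared bias is therefore $o(1/n)$ uniformly over $\mathbf A$, and (3) gives the assertion.

(ii) Suppose that $\mathcal R_n(\kappa_n)=O(\rho_n(\psi))$. By (3),

$$\kappa_n\le C\psi(\log^*n)\log n.\tag{13}$$

Also $|b_{\kappa_n}(f)|\le n^{-1/3}$ on $\mathbf A$ for large $n$.

Let $N=\lfloor(12\gamma)^{-1}\log n\rfloor$, and let $p\in\mathbf P_N$ with $\|p\|_\infty\le1$ and mean $\bar p$. Both $f_0$ and $f_0+\frac12\min(Q,\omega_d^{-1})e^{-\gamma N}(p-\bar p)$ belong to $\mathbf A$. By linearity,

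$$|b_{\kappa_n}(p)|\le Cn^{-1/4}.\tag{14}$$

Lemma 3.3 gives $\kappa_n\ge\sqrt{\log n}/C$. Together with (13), this shows that the $\kappa_n$ meet every interval $(x,x^3]$ with $x$ large, and that $\log^*n\le\log^*\kappa_n+2$.

Put $\epsilon_m=c_0/(\psi(m+2)\log\psi(m+2))$ with a small constant $c_0$. Write $\epsilon=\epsilon(\kappa_n)$ and $\psi_1=\psi(\log^*\kappa_n+2)$. By (13),

$$\epsilon\kappa_n\le\frac{Cc_0\log n}{\log\psi_1},\qquad\log(1/\epsilon)\le\log(1/c_0)+2\log\psi_1 .$$

If $c_0$ is small enough, then $\epsilon\kappa_n\le N$ and $\epsilon^{\epsilon\kappa_n}\ge n^{-1/5}$. Thus (14) implies (12) for large $n$, and Lemma 3.2 gives $\Sigma<\infty$. □

## 5 Comparison of the Rates

Take $\psi(m)=\max(2,m^b)$ with $0\le b\le1$. The series $\Sigma$ converges exactly when $b\ge1/2$. With Lemma 2.2 this gives the following.

**Corollary 5.1** *There are a kernel estimator (2) and a nonrandom sequence $\kappa_n\to\infty$ with*

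$$\mathcal R_n(\kappa_n)=O\big(n^{-1}(\log n)^{d+2r}(\log^*n)^\beta\big)$$

*if and only if $\beta\ge d/2+r$. In particular, no such estimator attains the minimax order.*

On the ordinary sphere $S_2$, the smallest possible power of $\log^*n$ gives the orders

$$\frac{(\log n)^2\log^*n}{n}\ \text{ for }f(x_0),\qquad\frac{(\log n)^6(\log^*n)^3}{n}\ \text{ for }\Delta f(x_0).$$

Theorem 4.1 is finer than the corollary. For $\psi(m)\sim\sqrt m(\log m)^b$, the order $\rho_n(\psi)$ is attainable exactly when $b>-1/2$.

These are statements about orders only. The kernels are obtained from the Hahn–Banach theorem, and we do not estimate the constants. We have not treated data-dependent smoothing parameters. Nor have we treated, for $r>0$, Klemelä's first estimator $\Delta^q\hat f_n$, which requires the truncated kernel to be smooth at the antipode.

## 6 Appendix

Fix a smooth probability density $\chi_0$ supported in $[0,1]$ with $|\chi_0^{(l)}|\le C(Cl^2)^l$ for all $l\ge1$ (Hörmander, 1983, Theorem 1.3.5).

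We derive Lemma 3.1 from two auxiliary lemmas. The first bounds a rational function by its values on a grid. For $1\le t\le3$ and real $|b|\le1/4$, the Green function of $\mathbf C\setminus\{\xi\in\mathbf R:|\xi|\ge t\}$ with pole $b$ is

$$g_t(z,b)=\log\big|u+\sqrt{u^2-1}\big|\ge0,\qquad u=\frac{t^2-bz}{t(z-b)} .$$

It is extended by zero to the two rays.

**Lemma 6.1** *There is an absolute constant $C_1\ge16$ with the following property. Let $1\le a\le2$, $\beta>0$, $w=C_1\beta^2\le1$ and $\kappa\ge\max(20,1/\beta)$. Put*

$$V_\kappa(z)=\sum_{|\ell|\le\beta\kappa}\frac1w\int_a^{a+w}g_t(z,\ell/\kappa)dt .$$

(i) *We have $0\le V_\kappa\le V_{2\kappa}$, and $V_\kappa(\xi)=0$ for real $|\xi|\ge a+w$. On $|z|\ge1/2$ we have $V_\kappa\le C\kappa$, and $V_\kappa$ is locally Lipschitz with $|\nabla V_\kappa(z)|\le\kappa/(100|z|^2)$.*

(ii) *Let $R$ correspond by (6) to an element of $\mathcal T(\kappa,\beta\kappa)$. If $|R(\lambda)|\le Be^{V_\kappa(\lambda)}$ for all $\lambda\in(\mathbf Z+\frac12)/\kappa$ with $|\lambda|\ge a$, then $|R|\le4Be^{V_\kappa}$ everywhere.*

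**Proof.** (i) The sets of poles increase when $\kappa$ is doubled, and $g_t\le C$ on $|z|\ge1/2$. Only the gradient needs an argument. Differentiation gives

$$|\nabla g_t(z,b)|=\frac{\sqrt{t^2-b^2}}{|z-b|\,|t^2-z^2|^{1/2}} .$$

For $|z|\ge1/2$ we have $|z-b|\ge|z|/2$ and $|t^2-z^2|\ge|z|\,\big|t-|\operatorname{Re}z|\big|$. For $|z|\ge6$ we also have $|t^2-z^2|\ge|z|^2/2$. The average of $|\nabla g_t|$ over $t\in[a,a+w]$ is therefore at most $C/(\sqrt w|z|^2)$. There are at most $3\beta\kappa$ terms, so it suffices to take $C_1$ large.

(ii) Let $B_0$ be the maximum of $|R|e^{-V_\kappa}$ over real $|\xi|\ge a$, and let it be attained at $\xi_0$. The function $\log|R|-V_\kappa$ is subharmonic off these two rays, including at the poles, and tends to $-\infty$ at infinity. Hence $|R|\le B_0e^{V_\kappa}$ everywhere.

On the disc $|z-\xi_0|\le10/\kappa$, part (i) gives $|V_\kappa(z)-V_\kappa(\xi_0)|\le0.4<\log2$. Thus $|R|\le2|R(\xi_0)|$ on this disc. Choose a grid point $\lambda$ with $|\lambda|\ge a$ and $|\lambda-\xi_0|\le1/\kappa$. Schwarz's lemma gives $|R(\lambda)-R(\xi_0)|\le0.3|R(\xi_0)|$. Therefore $B_0\le4|R(\lambda)|e^{-V_\kappa(\lambda)}\le4B$. □

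Let $(\epsilon_m)$, $\nu$ and $\sigma$ be as in Lemma 3.1. Replacing $\epsilon_m$ by $\max(\epsilon_m,1/m)$ only strengthens that lemma, so we assume $\epsilon_m\ge1/m$. Let $k_0$ be a large power of two, and put

$$k_{m+1}=2^{k_m/8},\qquad\beta_m=\epsilon(2^{k_m}),\qquad\eta_m=2^{-k_m/4}.$$

Each value of $\log^*$ is taken by at most two of the numbers $2^{k_m}$. So for large $k_0$,

$$\sum_{m\ge0}(C_1\beta_m^2+\eta_m)\le1.\tag{15}$$

Let $\mathcal V$ be the space of finite sums

$$\phi=\phi_*+\sum_{j>k_1}\Psi_j^\circ,\qquad\Psi_j\in\mathcal T(2^j,\epsilon(2^j)2^j),$$

where $\phi_*$ is a Schwartz function with $\hat\phi_*$ supported in $[-1,1]$. Every $\phi\in\mathcal V$ is smooth near the origin. Put $\|\phi\|_\sigma=\int|\phi(t)|(1+|t|)^{-\sigma}dt$.

**Lemma 6.2** *If $k_0$ is large enough, then $|\phi^{(\nu)}(0)|\le C\|\phi\|_\sigma$ for all $\phi\in\mathcal V$.*

**Proof.** Let $\|\phi\|_\sigma\le1$. Let $R_j$ correspond to $\Psi_j$ by (6), with $R_j=0$ for $j\le k_1$. Put

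$$F_k(\xi)=\sum_{j\le k}R_j(\xi)\sin(\pi2^j\xi).$$

Choose $m^*\ge2$ so large that $R_j=0$ for $j>k_{m^*}$ and $|F_{k_{m^*}}|\le4^{\sigma k_{m^*}}$ on the line. Define $a_{m^*}=1$ and, for $1\le m<m^*$,

$$b_m=a_{m+1}+C_1\beta_{m-1}^2,\qquad a_m=b_m+\eta_m .$$

By (15) these numbers lie in $[1,2]$. We prove by descending induction that

$$|F_{k_m}(\xi)|\le4^{\sigma k_m}\quad\text{for real }|\xi|\ge a_m.\tag{16}$$

Assume (16) for the indices $m+1,\dots,m^*$. Write $a=a_{m+1}$ and $B=4^{\sigma k_{m+1}}$. Until the last paragraph of the proof, constants do not depend on $\phi$, $m$, $m^*$ or $k_0$.

*Step 1: separation of the terms.* Let $j\le k_{m+1}$, and let $\lambda\in(\mathbf Z+\frac12)/2^j$ with $|\lambda|\ge a$. Then $\sin(\pi2^j\lambda)=\pm1$, whereas $\sin(\pi2^l\lambda)=0$ for $l>j$. Evaluating $F_{k_{m+1}}$ at $\lambda$ gives

$$|R_j(\lambda)|\le B+\sum_{l<j}|R_l(\lambda)|.\tag{17}$$

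Apply Lemma 6.1 with $\beta=\beta_0$ successively for $k_1<j\le k_{m-1}$, if there are such $j$. Since $V_{2^j}$ increases with $j$ and $4(1+6^j/5)\le6^j$, induction based on (17) gives $|R_j|\le6^jBe^{V_{2^j}}$. Consequently

$$B+\sum_{j\le k_{m-1}}|R_j(z)|\le B':=B\exp(C2^{k_{m-1}}),\qquad|z|\ge1/2 .$$

Continue in the same way for $k_{m-1}<j\le k_{m+1}$, now with $\beta=\beta_{m-1}$ and with $B'$ in place of $B$. For these $j$ we get $|R_j|\le6^jB'e^{V_{2^j}}$. The new functions $V_{2^j}$ all vanish for real $|\xi|\ge b_m$, so the edge has moved only once for the whole block.

Since $2^{k_{m-1}}=k_m^8\le k_{m+1}$, we have $\log(6^{k_{m+1}}B')\le Ck_{m+1}=C2^{k_m/8}$. For a given $j$, put $\kappa=2^{\max(j,k_m)}$. Lemma 6.1 (i) now gives

$$|R_j(z)|\le\exp\Big(C\kappa^{1/8}+\frac{\kappa|z-\xi|}{50|\xi|}\Big)\quad\text{for real }|\xi|\ge b_m,\ |z-\xi|\le|\xi|/4.\tag{18}$$

This has been shown for $j\le k_{m+1}$. For larger $j$, either $R_j=0$, or (18) was obtained at an earlier stage of the induction with a smaller edge.

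*Step 2: localization.* Using the primitive of $\chi_0$, choose an even function $0\le\chi\le1$ which equals one on $[-b_m,b_m]$, vanishes outside $[-a_m,a_m]$, and satisfies $|\chi^{(l)}|\le(Cl^2/\eta_m)^l$ for $l\ge1$. Let $P=\lfloor\kappa^{1/4}\rfloor$.

Apply Cauchy's inequality to (18) on the circle of radius $50|\xi|P/\kappa$. For large $k_0$, $l\le P$ and $|\xi|\ge b_m$ we obtain

$$|R_j^{(l)}(\xi)|\le e^{2P}\Big(\frac{\kappa}{50|\xi|}\Big)^l,\qquad|(1-\chi)^{(l)}(\xi)|\le\Big(\frac{\kappa}{50|\xi|}\Big)^l .$$

The second bound uses $P^2/\eta_m\le\kappa^{3/4}$. Thus the $P$th derivative of $(1-\chi)R_j$ vanishes for $|\xi|<1$ and is at most $e^{2P}(\kappa/(25|\xi|))^P$ elsewhere.

Let $h_j$ be the inverse Fourier transform of $(1-\chi)R_j$. Then $t^Ph_j(t)$ and its first $\nu$ derivatives are bounded by $C(e^2\kappa/25)^P$. Since $2e^2/25<3/5$,

$$|h_j^{(l)}(t)|\le C\Big(\frac35\Big)^P\Big(\frac{\kappa}{2|t|}\Big)^P,\qquad|t|\ge\kappa/2,\ l\le\nu.\tag{19}$$

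The function $H_j(t)=[h_j(t+\pi2^j)-h_j(t-\pi2^j)]/(2\mathrm i)$ has the Fourier transform $(1-\chi)R_j(\xi)\sin(\pi2^j\xi)$. Because $(1-\chi)\hat\phi_*=0$,

$$\sum_jH_j=\phi-\check\chi*\phi,\tag{20}$$

where $\check\chi$ is the inverse transform of $\chi$.

*Step 3: removal of the upper terms.* Let $I=\{t:|t|\le\frac32\pi2^{k_m}\}$. We have $|t\pm\pi2^j|\ge\kappa/2$ if $j>k_m$ and $t\in I$, and also if $j\le k_m$ and $t\notin I$. By (19), for large $k_0$,

$$\sum_{j>k_m}\int_I|H_j|+\sum_{j\le k_m}\int_{\mathbf R\setminus I}|H_j|\le1 .$$

Moreover $\int|\check\chi(t)|(1+|t|)^\sigma dt\le C\eta_m^{-\sigma-2}$, so that $\|\phi-\check\chi*\phi\|_\sigma\le C\eta_m^{-\sigma-2}$. Now (20) gives

$$\int_{\mathbf R}\Big|\sum_{j\le k_m}H_j\Big|\le1+C2^{\sigma k_m}\eta_m^{-\sigma-2}\le4^{\sigma k_m}.$$

The Fourier transform of this sum equals $F_{k_m}$ on $|\xi|\ge a_m$. This proves (16).

Finally, fix $k_0$ and consider the stage $m=1$, where only indices $j>k_1$ occur. By (19), $\sum_j|H_j^{(\nu)}(0)|\le C$. Also $|(\check\chi*\phi)^{(\nu)}(0)|\le\sup_t|\check\chi^{(\nu)}(t)|(1+|t|)^\sigma\le C$. These bounds do not depend on $\phi$ or $m^*$, so (20) completes the proof. □

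**Proof of Lemma 3.1.** By Lemma 6.2 and the Hahn–Banach theorem, there is a function $K_\nu$ with $|K_\nu(t)|\le C(1+|t|)^{-\sigma}$ and $\int K_\nu\phi=\phi^{(\nu)}(0)$ for all $\phi\in\mathcal V$. The space $\mathcal V$ is invariant under conjugation and reflection, so we may take $K_\nu$ real and of parity $(-1)^\nu$. The choice $\phi=\Psi_j^\circ$ gives $D_\ell=0$ for $|\ell|\le\epsilon(\kappa)\kappa$. The choice $\phi=\phi_*$ gives $\hat K_\nu(-\xi)=(\mathrm i\xi)^\nu$ for $|\xi|\le1$.

Now let $b=\ell/\kappa$ with $\epsilon(\kappa)<|b|\le1/4$. Let $\Pi$ be the set of points $\ell'/\kappa$ with $|\ell'|\le\epsilon(\kappa)\kappa$. Its size $N$ is at least $\epsilon(\kappa)\kappa$, and exceeds $\nu$ for large $\kappa$. Put

$$R(\xi)=\frac{2(-1)^\ell}{\xi-b}\prod_{b'\in\Pi}\frac{b-b'}{\xi-b'} .$$

This function has the same residue at $b$ as $2(-1)^\ell/(\xi-b)$, and its other poles lie in $\Pi$. It therefore corresponds by (6) to $\Psi=e^{\mathrm ibt}-\Psi_1$ for some $\Psi_1\in\mathcal T(\kappa,\epsilon(\kappa)\kappa)$. Since $\Psi_1$ produces no error, Parseval's formula gives

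$$D_\ell=\int K_\nu\Psi^\circ-\Psi^{(\nu)}(0)=\frac1{2\pi}\int_{|\xi|\ge1}\big(\hat K_\nu(-\xi)-(\mathrm i\xi)^\nu\big)R(\xi)\sin(\pi\kappa\xi)d\xi .$$

For $|\xi|\ge1$ we have $|R(\xi)|\le3(3|b|)^N|\xi|^{-N-1}$. The bound for $D_\ell$ follows. □

**Proof of Lemma 3.2.** Put $\nu=d+r+1$. The extended kernels have parity $(-1)^\nu$. Since $d\ge2$, we have $\int(1+|t|)^{r+1}|L_i(t)|dt<\infty$. Hence $\hat L_i$ has $r+1$ bounded continuous derivatives.

Choose $a^*\ge1$ so that $\hat L_q$ is not a polynomial on $[-a^*,a^*]$. This is possible because $\hat L_q$ is nonzero and tends to zero at infinity. Put $\delta_m=\tau_m^{-1/(r+3)}$. Let $a_m$ be the largest $a\le a^*$ such that, on $[-a,a]$, each $\hat L_i$ is within $\delta_m$ of some polynomial of degree less than $\nu$. Then $a_m<a^*$ for large $m$. We shall find $c_2>0$ such that, for large $m$,

$$a_m\ge\epsilon_{m+1}/2,\tag{21}$$

$$a_m\ge\min\big(a^*,\ a_{m+2}+c_2\epsilon_{m+3}^2\big).\tag{22}$$

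Summing (22) over $m$ proves the lemma.

Fix a large $m$. Choose values $\kappa_0,\dots,\kappa_q\in(\tau_m,\tau_m^C]$ which satisfy (12), with $\kappa_{l+1}\ge2\kappa_l$. They all have $\log^*\kappa_l=m+1$. Lagrange interpolation in the variable $\kappa^{-2}$ gives

$$L_i=\sum_{l=0}^q\lambda_{il}M_{\kappa_l},\qquad|\lambda_{il}|\le C\kappa_l^r.\tag{23}$$

Below, $\kappa$ is any one of these values. A quantity is called *negligible* if it is $O(\kappa^{-A})$ for every $A$ as $m\to\infty$. Note that $m$ grows more slowly than any power of $\kappa$, and that $\epsilon_{m+3}\kappa\ge\kappa^{3/4}$.

Let $\epsilon$ be $\epsilon_{m+1}$ or $\epsilon_{m+3}$. Since $\epsilon\log(1/\epsilon)$ increases on $(0,1/4]$, (12) holds with either value. Let $\phi$ be an even trigonometric polynomial of degree at most $\epsilon\kappa-r-2$. Apply (12) to $p(y)=\phi(\theta)\sin^{r+2}\theta$, where $\theta=\arccos(x_0'y)$. Since $\Delta^qp(x_0)=0$, formula (4) gives

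$$\Big|\int_{-\pi\kappa}^{\pi\kappa}M_\kappa(t)\Psi(t)dt\Big|\le\epsilon^{\epsilon\kappa}\|\phi\|_\infty,\qquad\Psi(t)=\phi(t/\kappa)\sin^\nu(t/\kappa).\tag{24}$$

*Step 1: proof of (21).* Take $\epsilon=\epsilon_{m+1}$ and $\phi(\theta)=\cos\ell\theta$. Let $G$ be the Fourier transform of the restriction of $M_\kappa$ to $[-\pi\kappa,\pi\kappa]$. Multiplication by $\sin^\nu(t/\kappa)$ corresponds to a $\nu$th difference with step $2/\kappa$. So by (24), the $\nu$th differences of $G$ on the grid $(2\mathbf Z/\kappa)\cap[-3\epsilon/4,3\epsilon/4]$ are negligible. On this grid, $G$ therefore differs negligibly from a polynomial of degree less than $\nu$.

We also have $|G-\hat M_\kappa|\le C\kappa^{-r-1}$. Interpolation at $\nu$ neighbouring grid points reproduces polynomials of degree less than $\nu$, and it approximates $\hat M_\kappa$ within $C\kappa^{-r-1}$. Thus $\hat M_\kappa$ is within $C\kappa^{-r-1}$ of such a polynomial on all of $[-\epsilon/2,\epsilon/2]$. By (23), the same holds for each $\hat L_i$ with error $C/\tau_m\le\delta_m$. This is (21).

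For (22), put $\epsilon=\epsilon_{m+3}$ and $a=a_{m+2}$. By (21), $\epsilon/2\le a\le a^*$. Choose polynomials $P_i$ of degree less than $\nu$ such that $u_i=\hat L_i-P_i$ satisfies $|u_i|\le\delta_{m+2}$ on $[-a,a]$. After symmetrization, $u_i$ has parity $(-1)^\nu$. The coefficients of $P_i$ are at most $Ca^{-\nu}$, so

$$|u_i^{(l)}(\xi)|\le m^C(1+|\xi|)^{\nu-1},\qquad l\le r+1.\tag{25}$$

Let $N=\lfloor c_1\epsilon\kappa\rfloor$. The small constant $c_1$ is chosen in Step 3, independently of $c_2$. Fix $\xi_0\in[a,a+c_2\epsilon^2]$, and put

$$\eta=\tau_m^{-1/(r+2)},\qquad\chi(\xi)=\eta^{-1}\chi_0\Big(\frac{\xi-\xi_0}\eta\Big),\qquad H(\xi)=\xi^{\nu+1}\chi(\xi)\sin(\pi\kappa\xi).$$

*Step 2: approximation of $H$ by a polynomial in $1/\xi$.* Let $k=\lceil\log^2\kappa\rceil$. Since $\eta\ge\kappa^{-1/2}$, we have $|H^{(l)}|\le C\eta^{-1}(4\kappa)^l$ for $l\le k$. The function $h(\vartheta)=H(a/|\cos\vartheta|)$ is smooth, even and $\pi$-periodic. Since $\eta\le c_2\epsilon^2$ for large $m$, its support lies, modulo $\pi$, in

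$$|\vartheta|\le\vartheta_0:=(8c_2\epsilon^2/a)^{1/2}.$$

For small $c_2$ we have $\vartheta_0\le1/2$.

At such a point, let $\Xi(w)$ be the Taylor series of $a/\cos(\vartheta+w)-a/\cos\vartheta$ with each coefficient replaced by its absolute value. Then $\Xi(w)\le Ca(\vartheta_0w+w^2)$ for $0<w\le1/4$. Up to order $k$, the Taylor coefficients of $h$ are majorized by those of $C\eta^{-1}\exp(4\kappa\Xi(w))$. Hence

$$|h^{(k)}|\le C\eta^{-1}k!\,w^{-k}\exp\big(C\kappa a(\vartheta_0w+w^2)\big).$$

Take $w=10k/N$. We have $a\vartheta_0\le\epsilon\sqrt{8c_2a^*}$ and $\kappa w^2\to0$. So the exponent is at most $k$ if $c_2$ is small enough in terms of $c_1$ and $a^*$. Then $|h^{(k)}|\le C\eta^{-1}(eN/10)^k$.

Favard's theorem (DeVore and Lorentz, 1993, Chapter 7) states that a $2\pi$-periodic $h\in C^k$ lies within $\frac\pi2N^{-k}\|h^{(k)}\|_\infty$ of a trigonometric polynomial of degree at most $N$. Here this distance is negligible. After symmetrization the approximant is an even polynomial in $\cos\vartheta$. We obtain

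$$J(\xi)=\sum_{l\le N,\ l\text{ even}}J_l(a/\xi)^l$$

with real coefficients, such that $\sup_{\xi\ge a}|J(\xi)-H(\xi)|$ is negligible. As a polynomial in $a/\xi$, $J$ is bounded by $\kappa$ on $[-1,1]$. It is therefore bounded by $(1+\sqrt2)^N\kappa$ on the unit circle, and $|J_l|\le3^N\kappa$.

*Step 3: a test function.* Put

$$\Psi_0(u)=\sum_l\mathrm i^lJ_la^l\frac{u^{l+\nu}}{(l+\nu)!}.$$

This is a real polynomial. We have $N\le2c_1a\kappa$, and $\sum_{l\le N}y^l/l!\le(ey/N)^N$ for $y\ge N$. Hence

$$|\Psi_0(u)/u^\nu|\le\kappa(6ea\kappa/N)^N\quad\text{for complex }|u|\le2\kappa .$$

The function $\Psi_0(\kappa(\theta-\pi))/\sin^\nu\theta$ is even and holomorphic in $\theta-\pi$ for $|\theta-\pi|\le2$. So it is a holomorphic function of $v=\cos^2(\theta/2)$ on $|v|\le1/2$. Let $\phi$ be its Taylor polynomial of degree $N$ in $v$. Then $\phi$ is an even trigonometric polynomial of degree at most $N$, and Cauchy's inequality gives

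$$\|\phi\|_\infty\le\Theta:=\kappa^C(12ea\kappa/N)^N .$$

Let $\Psi$ be as in (24). Up to order $2N+\nu$, its derivatives at $\pi\kappa$ agree with those of $\Psi_0$ at zero. By Bernstein's inequality, all its derivatives satisfy $|\Psi^{(l)}|\le\Theta(2N/\kappa)^l$. For $|\xi|\ge a$ and $c_1\le1/8$, the terms of (7) with $l>2N+\nu$ therefore contribute at most

$$4\Theta\Big(\frac{2N}{a\kappa}\Big)^{2N}|\xi|^{-\nu-1}\le4\kappa^C(96ec_1)^N|\xi|^{-\nu-1}.$$

Choose $c_1$, depending only on $a^*$, so small that $96ec_1\le1/2$ and $(12ea\kappa/N)^N\le\epsilon^{-\epsilon\kappa/2}$. The second condition can be met because its left side is at most $(24ea^*/(c_1\epsilon))^{c_1\epsilon\kappa}$ and $\epsilon\le1/4$.

With this choice the right side of (24) is negligible. Moreover, by (6), (7) and Step 2,

$$\widehat{\Psi^\circ}(\xi)=2\mathrm i^{-\nu}\chi(\xi)\sin^2(\pi\kappa\xi)+W(\xi)\xi^{-\nu-1},\qquad\xi\ge a,\tag{26}$$

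where $\sup|W|$ is negligible.

*Step 4: proof of (22).* Put $u=\sum_i\kappa^{2i-r}u_i$. The function $\Psi$ vanishes to order $\nu$ at the origin, and $\widehat{\Psi^\circ}(\xi)=O(|\xi|^{-\nu-1})$. Thus $\widehat{\Psi^\circ}$ is orthogonal to all polynomials of degree less than $\nu$. By Parseval's formula, parity and (24), $\int u\,\widehat{\Psi^\circ}$ is negligible.

The contribution of $[-a,a]$ to this integral is at most $C\kappa\Theta\delta_{m+2}$. This is negligible, because $\Theta\le e^{C\kappa}$, $\kappa\le\tau_m^C$ and $\delta_{m+2}=\exp(-\tau_{m+1}/(r+3))$. The two remaining rays contribute equally, by parity. Hence, by (25) and (26),

$$\int u(\xi)\chi(\xi)\big(1-\cos(2\pi\kappa\xi)\big)d\xi$$

is negligible.

Integrating the cosine term by parts $r+1$ times gives $|\int u\chi|\le m^C(\kappa\eta)^{-r-1}$. The function $\chi$ is the same for all of $\kappa_0,\dots,\kappa_q$, so the coefficients in (23) give

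$$\Big|\int u_i\chi\Big|\le m^C\tau_m^{-1}\eta^{-r-1}=m^C\eta .$$

By (25), $|u_i(\xi_0)|\le m^C\eta\le\delta_m$ for large $m$. This holds uniformly in $\xi_0\in[a,a+c_2\epsilon^2]$, and by parity also at $-\xi_0$. This proves (22). □

## References

[1] Beran, R. (1979). Exponential models for directional data. *Ann. Statist.* **7** 1162–1178.

[2] Beurling, A. and Malliavin, P. (1967). On the closure of characters and the zeros of entire functions. *Acta Math.* **118** 79–93.

[3] DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation.* Springer, Berlin.

[4] Devroye, L. (1992). A note on the usefulness of superkernels in density estimation. *Ann. Statist.* **20** 2037–2056.

[5] Ehlich, H. and Zeller, K. (1964). Schwankung von Polynomen zwischen Gitterpunkten. *Math. Z.* **86** 41–44.

[6] Georgiadis, A. G. and Percival, A. P. (2025). Rate-optimal and computationally efficient nonparametric estimation on the circle and the sphere. arXiv:2511.13664.

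[7] Golubev, G. K. and Levit, B. Y. (1996). Asymptotically efficient estimation for analytic distributions. *Math. Methods Statist.* **5** 357–368.

[8] Hall, P., Watson, G. S., and Cabrera, J. (1987). Kernel density estimation with spherical data. *Biometrika* **74** 751–762.

[9] Hendriks, H. (1990). Nonparametric estimation of a probability density on a Riemannian manifold using Fourier expansions. *Ann. Statist.* **18** 832–849.

[10] Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I.* Springer, Berlin.

[11] Ibragimov, I. A. and Khasminskii, R. Z. (1982). Estimation of distribution density belonging to a class of entire functions. *Theory Probab. Appl.* **27** 551–562.

[12] Klemelä, J. (n.d.). Estimation of densities and derivatives of densities at a point with spherical data. Manuscript, Rolf Nevanlinna Institute, University of Helsinki.

[13] Politis, D. N. and Romano, J. P. (1999). Multivariate density estimation with general flat-top kernels of infinite order. *J. Multivariate Anal.* **68** 1–25.

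[14] Rakhmanov, E. A. (2007). Bounds for polynomials with a unit discrete norm. *Ann. of Math.* **165** 55–88.

[15] Tsuruta, Y. (2026). Wrapped flat-top kernel density estimation with circular data. arXiv:2603.01402.

[16] Tsuruta, Y. and Sagae, M. (2017). Higher order kernel density estimation on the circle. *Statist. Probab. Lett.* **131** 46–50.
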